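# Sharp convergence rates of accelerated barrier methods for inequality constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Huang, Long and Li applied the Bregman Lagrangian to a logarithmic barrier with parameter $e^{\beta_t}$ and stated the rate $\|X_t-x^*\|=O(e^{-\beta_t/2})$ for $m_f$-strongly convex problems. We show that, with enough damping, the same system converges at the rate $O(e^{-\beta_t})$ if a strictly complementary multiplier exists, and at exactly the rate $e^{-\beta_t/2}$ otherwise. A faster growing barrier parameter improves the rate for every problem. Under strict complementarity and for $C^3$ data, we obtain $O(t^{-r/2})$ for the damping $r/t$ with $r>4$, and $O(e^{-\varrho t})$ with any $\varrho<\sqrt{m_f}$ for the damping $2\sqrt{m_f}$. These are the exponents of unconstrained quadratic problems, and they cannot be increased. We also obtain the squared rates $O(1/A_k)$ and $O(1/k^2)$ for an implicit and an explicit algorithm.

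**Key Words:** Inequality constraints; Logarithmic barrier; Bregman Lagrangian; Strict complementarity; Sharp convergence rate.

## 1 Introduction

Accelerated gradient methods [2] are often designed and analyzed through differential equations. Su et al. [3] modeled Nesterov's method by $\ddot X+\frac rt\dot X+\nabla f(X)=0$. Wibisono et al. [4] and Wilson et al. [5] derived a wider family of systems from the Bregman Lagrangian. For strongly convex $f$, the damping $r/t$ gives $\|X_t-x^*\|=O(t^{-r/3})$, and the exact order for quadratic functions is $t^{-r/2}$ [3, 6, 7]. Analogous results for constant damping appear in [8].

This paper asks whether such rates survive in the constrained problem
$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in I:=\{1,\dots,m\},\tag{1.1}$$
where $f$ is $m_f$-strongly convex and the $g_i$ are convex. Liu et al. [1] combined the Bregman Lagrangian with the shifted logarithmic barrier of Fazlyab et al. [9], taking barrier parameter $c=e^{\beta_t}$ and slack $1/c$. Their main result [1, Theorem 3.1] is $\|X_t-x^*\|=O(e^{-\beta_t/2})$. When the coefficient of $\nabla f$ is normalized to one, this is $O(1/t)$. They also stated the rates $O(A_k^{-1/2})$ and $O(1/k)$ for two discretizations.

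Other dynamical systems for (1.1) use multipliers or quadratic programs. Tang et al. [10] proved semi-global exponential stability of a first-order primal-dual flow under regularity assumptions. Muehlebach and Jordan [11] obtained accelerated rates by constraining velocities. For the damping $r/t$ with $r>3$, He [12] proved $o(t^{-2})$ residuals for a primal-dual system, which gives the distance $o(1/t)$ under strong convexity. For the damping $2\sqrt{m_f}$, Gao and Martínez [13] obtained feasible trajectories with $\|X_t-x^*\|=O(e^{-\sqrt{m_f}\,t/2})$ by solving a quadratic program at each instant.

For exact barrier minimizers, it is known that the error has order $1/c$ under strict complementarity and $c^{-1/2}$ without it; see Wright and Orban [14]. This does not determine the behavior of an inertial trajectory, which oscillates against a moving barrier at an unbounded frequency. We control these oscillations and obtain the following results.

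- For the system of [1] with sufficient damping, the rate is $O(e^{-\beta_t})$ if and only if strict complementarity holds. Otherwise every trajectory has the exact order $e^{-\beta_t/2}$ (Theorem 3.1). The active gradients need not be linearly independent.
- With a suitable barrier parameter, the damping $r/t$ gives $O(t^{-r/3+\epsilon})$ for every problem when $r>3$. It gives the optimal $O(t^{-r/2})$ for strictly complementary $C^3$ problems when $r>4$. For the damping $2\sqrt{m_f}$, the corresponding exponential rates approach $\frac23\sqrt{m_f}$ and $\sqrt{m_f}$ (Theorem 3.2). These rates improve on those of [1, 12, 13] quoted above.
- Under strict complementarity, an implicit algorithm has the rate $O(1/A_k)$, and an explicit algorithm with one barrier gradient per step has the rate $O(1/k^2)$ (Theorems 4.1 and 4.2).

Our Lyapunov functions build on [4, 5], with cross terms of the kind used in [3, 6, 7, 8]. We remove the fast oscillations by a change of variables from classical averaging theory [15]. The proof in [1] differentiates its Lyapunov function with the barrier held fixed, so we account for the motion of the barrier and use none of its estimates.

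Section 2 studies the barrier function. Section 3 treats continuous time and Section 4 the algorithms. Section 5 shows that the exponents are sharp, and Section 6 concludes.

## 2 Preliminaries

We use the Euclidean norm and the Bregman divergence $V_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The following assumption holds throughout.

**Assumption 2.1.** The functions $f,g_i,h$ are $C^2$ on $\mathbb R^n$. The $g_i$ are convex, $f$ is $m_f$-strongly convex, and $\mu\,\mathrm{Id}\preceq\nabla^2h\preceq L_h\mathrm{Id}$ with $\mu>0$. Some $x^0$ satisfies $g_i(x^0)<0$ for all $i\in I$.

Then (1.1) has a unique solution $x^*$, and its KKT multipliers form a nonempty compact polytope $\Lambda$. Let $I_+$ consist of the indices $i$ with $\lambda_i>0$ for some $\lambda\in\Lambda$. Let $I_0$ consist of the other active indices, and $I_-$ of the inactive ones. *Strict complementarity*, abbreviated (SC), means that $I_0=\emptyset$.

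In this section and in all proofs we normalize $x^*=0$ and $f(0)=0$. The barrier function is
$$\Phi_c(x)=f(x)-\frac1c\sum_{i\in I}\log\Big(\frac1c-g_i(x)\Big),\qquad x\in K_c:=\{x:g_i(x)<1/c,\ i\in I\}.$$
We always have $c\ge c_0$ for a fixed $c_0>0$. Constants $C$ may change from line to line, but they do not depend on $c$, $x$ or time.

Put $\kappa_i=0,\frac12,1$ for $i\in I_+,I_0,I_-$ respectively, and define
$$u_i=1-cg_i(x),\qquad v_i=c^{-\kappa_i}u_i,\qquad\Psi_c(x)=cf(x)-\sum_{i\in I}\log v_i.$$
Thus $\nabla\Psi_c=c\nabla\Phi_c$. Let $\lambda^*$ maximize $\sum_{I_+}(\log\lambda_i-\lambda_i)$ over $\Lambda$. Since $\Lambda$ is convex, $\lambda_i^*>0$ for all $i\in I_+$. Write $b_i=\nabla g_i(0)$ and $\mathcal L=f+\sum\lambda_i^*g_i$. On $K_c$ we have
$$R_c(x):=cf(x)+\|\lambda^*\|_1=c\mathcal L(x)+\sum_{I_+}\lambda_i^*u_i\ge\frac{m_f}2c\|x\|^2+\sum_{I_+}\lambda_i^*u_i.\tag{2.1}$$

**Lemma 2.1.** For every $\eta\in(0,1)$,
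$$\Psi_c\ge(1-\eta)R_c+\sum_{i\in I}|\log v_i|-C_\eta\quad\text{on }K_c.\tag{2.2}$$
On any set $\{(c,x):\Psi_c(x)\le E\}$ we therefore have
$$|f(x)|\le C/c,\qquad\|x\|\le Cc^{-1/2},\qquad1/C\le v_i\le C.$$
If (SC) fails, then also $\|x\|\ge c^{-1/2}/C$ on this set for large $c$.

*Proof.* Convexity gives $u_i\le1+c|g_i(0)|+c\|b_i\|\|x\|$. Together with (2.1), this yields $v_i\le C(1+R_c)$ for every $i$. Now (2.2) follows from $-\log v=|\log v|-2\max\{\log v,0\}$, and it implies the three bounds. For $i\in I_0$, the inequality $\sqrt c/C\le u_i\le1+c\|b_i\|\|x\|$ gives the last claim. $\square$

The next lemma supplies a comparison curve that avoids differentiating the central path.

**Lemma 2.2.** There is a smooth curve $\bar x_c\in K_c$ with $\Psi_c(\bar x_c)\le C$ and $\|\bar x_c\|+c\|\partial_c\bar x_c\|\le Cc^{-1/2}$ such that, for $0<\nu<\ell\le1$ and $x\in K_c$,
$$\nu c\,\partial_c\Psi_c(x)+\ell\langle\nabla\Psi_c(x),\bar x_c-x\rangle\le-(\ell-\nu)\Psi_c(x)-\frac{\ell m_f}2c\|x-\bar x_c\|^2+C.\tag{2.3}$$

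*Proof.* The linear program $\max_{\lambda\in\Lambda}\sum_{I_0}\lambda_i$ has value zero. By duality there is $d_1$ with $\langle\nabla f(0),d_1\rangle=0$, with $\langle b_i,d_1\rangle\le0$ on $I_+$, and with $\langle b_i,d_1\rangle\le-1$ on $I_0$. For active $i$ we also have $\langle b_i,x^0\rangle\le g_i(x^0)<0$.

Fix a large $M$ and put $x(\epsilon)=\epsilon d_1+\epsilon^2Mx^0$. For small $\epsilon>0$, Taylor's formula gives $f(x(\epsilon))=O(\epsilon^2)$. It also shows that $g_i(x(\epsilon))$ is at most $0$, $-\epsilon$, $g_i(0)/2$ on $I_+$, $I_0$, $I_-$ respectively. Take $\bar x_c=x((c+c_1)^{-1/2})$ with $c_1$ large. At this point $R_c\le C$, $\bar u_i\ge1$ and $\bar v_i\ge1/C$, and the stated bounds on the curve hold.

Let $\Sigma=R_c(x)+\sum_i\bar u_i/u_i$. Then
$$c\,\partial_c\Psi_c(x)=cf(x)+\sum_i(1/u_i-1+\kappa_i)\le\Sigma.$$
Strong convexity of $f$ and convexity of the $g_i$ give
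$$\langle\nabla\Psi_c(x),\bar x_c-x\rangle\le R_c(\bar x_c)+m-\Sigma-\frac{m_f}2c\|x-\bar x_c\|^2.$$
Finally, $\bar u_i/u_i\ge\log(\bar v_i/v_i)$ implies $\Sigma\ge\Psi_c(x)-C$. These three inequalities prove (2.3). $\square$

Under (SC) we can write $\Psi_c=\psi_*+D_c+B_c$, where $\psi_*$ is a constant, $\phi(\rho)=\rho-1-\log\rho$, and
$$D_c(x)=c\mathcal L(x)+\sum_{I_+}\phi(\lambda_i^*u_i)\ge\frac{m_f}2c\|x\|^2,\qquad B_c(x)=-\sum_{I_-}\log\frac{1/c-g_i(x)}{-g_i(0)}.$$
As a function of $(1/c,x)$, $B$ is $C^2$ near $(0,0)$ and vanishes at $(0,0)$.

**Lemma 2.3.** Assume (SC). There is $d$ with $1-\langle b_i,d\rangle=1/\lambda_i^*$ for all $i\in I_+$. For any such $d$, we have $d/c\in K_c$ for large $c$, and $\Psi_c(d/c)=\psi_*+O(1/c)$. Moreover, for large $c$, small $x\in K_c$ and every $\eta>0$,
$$\|x\|+|B_c(x)|\le\eta D_c(x)+C_\eta/c,\tag{2.4}$$
$$\langle b_i,cx-d\rangle=1/\lambda_i^*-u_i+O(c\|x\|^2)\qquad(i\in I_+),\tag{2.5}$$
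$$c\,\partial_c\Psi_c(x)-\langle\nabla\Psi_c(x),x\rangle\le-\frac{m_f}2c\|x\|^2+C(\|x\|+1/c).\tag{2.6}$$

*Proof.* The existence of $d$ is the Lagrange condition for the maximization defining $\lambda^*$. Taylor's formula gives (2.5), and hence the claims about $d/c$. Inequality (2.4) follows from $|B_c|\le C(\|x\|+1/c)$ and Young's inequality. On the left of (2.6), $B_c$ contributes $O(\|x\|+1/c)$, while $D_c$ contributes
$$c\big(f(x)-\langle\nabla f(x),x\rangle\big)+\sum_{I_+}\frac c{u_i}\big(g_i(x)-\langle\nabla g_i(x),x\rangle\big)\le-\frac{m_f}2c\|x\|^2.\qquad\square$$

## 3 Continuous-time Dynamical System

### 3.1 The Bregman Lagrangian

Let $\dot\gamma_t=e^{\alpha_t}$. As in [1, 4], the Lagrangian
$$e^{\alpha_t+\gamma_t}\big(V_h(X+e^{-\alpha_t}\dot X,X)-e^{\beta_t}\Phi_{c(t)}(X)\big)$$
has the Euler–Lagrange equation
$$Z_t=X_t+e^{-\alpha_t}\dot X_t,\qquad\frac d{dt}\nabla h(Z_t)=-e^{\alpha_t+\beta_t}\nabla\Phi_{c(t)}(X_t).\tag{3.1}$$
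The initial point lies in $K_{c(t_0)}$, and the initial velocity is arbitrary.

**Assumption 3.1.** The function $\beta$ is smooth, $\dot\beta_t>0$ and $\beta_t\to\infty$. For constants $q\ge1$ and $r>3q$,
$$e^{\alpha_t}=\frac{r-1}2\dot\beta_t,\qquad c(t)=e^{q\beta_t}.$$

These parameters satisfy the ideal scaling condition $\dot\beta_t\le e^{\alpha_t}$, and $q=1$ is the barrier used in [1]. For $h=\frac12\|\cdot\|^2$ and $e^{\beta_t}=t^2/(r-1)^2$, system (3.1) becomes
$$\ddot X+\frac rt\dot X+\nabla\Phi_{c(t)}(X)=0.\tag{3.2}$$

In the proofs we use $\gamma$ as time and write $'=d/d\gamma$. With $A=e^{\beta}$, $\theta=2/(r-1)$ and $\nu=q\theta$, the system reads
$$X'=Z-X,\qquad(\nabla h(Z))'=-A\nabla\Phi_c(X),\qquad A'=\theta A,\qquad c'=\nu c.\tag{3.3}$$
Assumption 3.1 gives $0<\theta\le\nu<(2+\theta)/3<1$. We put
$$\omega=\frac{2+\theta-3\nu}2=\frac{\theta(r-3q)}2>0.$$
The symbols $\Psi,\Phi,D,B,u_i$ without arguments are evaluated at $(c,X)$.

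### 3.2 Convergence rates

Assumption 3.1 is in force in this subsection.

**Lemma 3.1.** System (3.3) has a unique global solution, and $\Psi+\frac cAV_h(0,Z)$ is bounded along it.

*Proof.* Since $\nabla h$ is a $C^1$ diffeomorphism, there is a unique maximal solution. By (2.2), choose $C_1$ with $\Psi_c+C_1\ge1+R_c/2$. For $\ell\in(\nu,1]$, set
$$P=\nabla h(Z)-\nabla h(0),\qquad W=\frac cAV_h(0,Z),\qquad\mathcal F=\Psi+C_1+W,$$
$$\mathcal E=\mathcal F-\frac cA\langle P,(1-\ell)X+\ell\bar x_c\rangle.$$
We have $\frac cA\|P\|(\|X\|+c^{-1/2})\le CA^{-1/2}\mathcal F$, and
$$\Psi'=\nu c\,\partial_c\Psi+\langle\nabla\Psi,Z-X\rangle,\qquad W'=(\nu-\theta)W-\langle\nabla\Psi,Z\rangle.$$
The terms of $\mathcal E'$ containing $\nabla\Psi$ add up to $\ell\langle\nabla\Psi,\bar x_c-X\rangle$. Hence (2.3) gives
$$\mathcal E'\le-(\ell-\nu)(\Psi+C_1)+(\nu-\theta)W-(1-\ell)\frac cA\langle P,Z\rangle+CA^{-1/2}\mathcal F+C.\tag{3.4}$$

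First take $\ell=1$. Then $\mathcal E\ge\mathcal F/2-C$ and $\mathcal E'\le C\mathcal F$, so $\mathcal F$ is bounded on bounded intervals. By Lemma 2.1, $X$, $Z$ and $1/u_i$ are bounded there as well. The solution is therefore global.

Now take $\ell=(2+\theta)/3$. Since $A\to\infty$, we have $\mathcal E=(1+o(1))\mathcal F$. If $\langle P,Z\rangle\ge\chi V_h(0,Z)$ for large $\gamma$, then (3.4) gives
$$\mathcal E'\le-(\delta_\chi-o(1))\mathcal E+C,\qquad\delta_\chi=\min\{\ell-\nu,\ \chi(1-\ell)-\nu+\theta\}.$$
The value $\chi=1$ is always allowed, because $\langle P,Z\rangle=V_h(0,Z)+V_h(Z,0)$. If $q=1$, then $\delta_1>0$ and $\mathcal E$ is bounded.

If $q>1$, then $\delta_1>-(\nu-\theta)$, so $\mathcal E=o(c/A)$ and $Z\to0$. Continuity of $\nabla^2h$ now allows every $\chi<2$. Since $\delta_2=\ell-\nu>0$, the function $\mathcal E$ is again bounded. $\square$

Under (SC), fix $d$ as in Lemma 2.3 and put
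$$\xi=X-\frac dc,\quad\tilde z=(1-\nu)\frac dc,\quad\zeta=Z-\tilde z,\quad P=\nabla h(Z)-\nabla h(\tilde z),\quad W=\frac cAV_h(\tilde z,Z).$$
This redefines $P$ and $W$. We have
$$\xi'=\zeta-\xi,\qquad P'=-A\nabla\Phi+O(1/c).\tag{3.5}$$

**Lemma 3.2.** Assume (SC). For every $\omega_1\in(0,\omega)$,
$$D+W=O(\varepsilon),\qquad\text{where }\varepsilon:=e^{-\omega_1\gamma}+1/c.\tag{3.6}$$

*Proof.* Write $\mathcal N$ for any quantity such that, for every $\eta>0$, we have $|\mathcal N|\le\eta(D+W)+C_\eta/c$ for large $\gamma$. By Lemma 3.1, $X\to0$, so (2.4) shows that $\|X\|$, $\|\xi\|$ and $B$ are of this type. So is
$$\frac cA\|\zeta\|(\|\xi\|+1/c)\le CA^{-1/2}\sqrt{W(D+1/c)}.$$
Since $X'+\nu X=\xi'+\nu\xi$, inequality (2.6) gives
$$\Psi'\le\langle\nabla\Psi,\xi'+\nu\xi\rangle-\frac{\nu m_f}2c\|\xi\|^2+\mathcal N.\tag{3.7}$$
Also $W'=(\nu-\theta)W-\langle\nabla\Psi,\zeta\rangle+\mathcal N$.

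Let $\ell=(2-\nu-\theta)/4$, so that $1-\nu-\ell=\omega/2$ and $2\ell-\nu+\theta=\omega$. Define
$$\mathcal E=\Psi-\psi_*+W-\ell\frac cA\langle P,\xi\rangle=D+W+\mathcal N.$$
By (3.5) and (3.7),
$$\mathcal E'\le-\frac\omega2\langle\nabla\Psi,\xi\rangle-\Big[\ell\frac cA\langle P,\zeta\rangle-(\nu-\theta)W\Big]+\mathcal N.\tag{3.8}$$
Convexity gives $\langle\nabla\Psi,\xi\rangle\ge\Psi-\Psi_c(d/c)=D+\mathcal N$. If $q=1$, the bracket is at least $\ell W$. If $q>1$, then $Z\to0$ and the bracket equals $(\omega+o(1))W$. In both cases $\mathcal E'\le-\delta\mathcal E+C/c$ eventually, for some $\delta>0$. Hence $D+W\to0$.

It follows that $\rho_i:=\lambda_i^*u_i\to1$ on $I_+$ and that $Z\to0$. The bracket therefore equals $\omega W+\mathcal N$ for every $q\ge1$. Next, consider
$$\nabla\Psi=c\nabla\mathcal L(X)+c\sum_{I_+}(1/u_i-\lambda_i^*)\nabla g_i(X)+\nabla B.\tag{3.9}$$
By (2.5), $c\langle\nabla g_i(X),\xi\rangle=1/\lambda_i^*-u_i+O(D+1/c)$. Moreover, $\langle\nabla\mathcal L(X),X\rangle=(2+o(1))\mathcal L(X)$. Thus
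$$\langle\nabla\Psi,\xi\rangle=2c\mathcal L(X)+\sum_{I_+}(\rho_i+\rho_i^{-1}-2)+\mathcal N=2D+\mathcal N.\tag{3.10}$$
Now (3.8) gives $\mathcal E'\le-\omega_2\mathcal E+C/c$ eventually, for every $\omega_2\in(0,\omega)$. Choosing $\omega_2>\omega_1$ with $\omega_2\ne\nu$ and integrating proves (3.6). $\square$

The decay rate $\omega$ is that of the fast oscillations normal to the constraints. We next separate them from the tangential motion. Let $T=\{x:\langle b_i,x\rangle=0,\ i\in I_+\}$, let $\Pi$ be the orthogonal projection onto $T$, and let $H=\nabla^2\mathcal L(0)$.

**Lemma 3.3.** Assume (SC) and $f,g_i\in C^3$. For a suitable choice of $d$, there are curves $y,p$ in $T$ with $X=y+O(1/c)$ such that, with $Y=\|y\|+1/c$,
$$\begin{aligned}y'&=p-y+\Pi(\zeta-P)+O(\sqrt\varepsilon\,Y),\\ p'&=-A\Pi Hy+O\big((A\varepsilon+\sqrt\varepsilon)Y+1/c\big).\end{aligned}\tag{3.11}$$

*Proof.* Put $H_i=\nabla^2g_i(0)$ and $b=\sum_{I_-}b_i/|g_i(0)|$. Since $H$ is positive definite, we can add a vector of $T$ to $d$ so that $\Pi(Hd+b)=0$. Let $y=\Pi\xi$ and $w=c(\xi-y)$. Then $X=y+(d+w)/c$ and $w\in T^\perp$.

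By (3.6) and (2.5),
$$\|X\|^2=O(\varepsilon/c),\qquad\|w\|=O(\sqrt\varepsilon),\qquad\|\zeta\|^2+\|P\|^2=O(A\varepsilon/c),$$
$$1/u_i-\lambda_i^*=(\lambda_i^*)^2\langle b_i,w\rangle+O(\varepsilon)\qquad(i\in I_+).$$
In particular $\|X\|=O(\varepsilon)$, because $1/c\le\varepsilon$. Expanding (3.9) gives
$$\nabla\Phi=HX+\frac bc+\sum_{I_+}(1/u_i-\lambda_i^*)(b_i+H_iX)+O(\varepsilon/c).$$
Define the matrices
$$M=\sum_{I_+}(\lambda_i^*)^2b_ib_i^\top,\qquad S=\frac1c\Pi H+\sum_{I_+}(\lambda_i^*)^2\,\Pi H_i\Big(y+\frac dc\Big)b_i^\top.$$
Using $\Pi b_i=0$ for $i\in I_+$, we obtain
$$\nabla\Phi=Mw+O(\varepsilon),\qquad\Pi\nabla\Phi=\Pi Hy+Sw+O(\varepsilon Y).\tag{3.12}$$
Also $\|S\|=O(Y)$, and $y'=\Pi\zeta-y$ gives $\|S'\|=O(Y+\|\zeta\|)$.

The range of $M$ is $T^\perp$, so its pseudoinverse satisfies $M^\dagger Mw=w$. Set
$$p=\Pi P-SM^\dagger P.$$
The first equation of (3.11) follows from $\|P\|=O(\sqrt\varepsilon)$. When we differentiate $p$ using (3.5) and (3.12), the terms $-ASw$ and $ASM^\dagger Mw$ cancel. This leaves
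$$p'=-A\Pi Hy+O\big(A\varepsilon Y+1/c+(Y+\|\zeta\|)\|P\|\big).$$
Since $\|\zeta\|\|P\|=O(A\varepsilon/c)=O(A\varepsilon Y)$, the second equation follows. $\square$

We can now state the main result. Put $\sigma=1$ if $h$ is quadratic and $\sigma=2$ otherwise.

**Theorem 3.1.** Under Assumptions 2.1 and 3.1, every solution of (3.1) is global and satisfies $g_i(X_t)<e^{-q\beta_t}$ for all $i\in I$. Moreover:

(i) $|f(X_t)-f(x^*)|=O(e^{-q\beta_t})$ and $\|X_t-x^*\|=O(e^{-q\beta_t/2})$.

(ii) If (SC) fails, then $\|X_t-x^*\|=\Theta(e^{-q\beta_t/2})$.

(iii) If (SC) holds, then $\|X_t-x^*\|=O(e^{-\kappa\beta_t})$ whenever $\kappa\le q$ and $\kappa<(r-q)/4$. This range always contains values above $q/2$.

(iv) If (SC) holds, $f,g_i,h\in C^3$ and $r>3q+\sigma$, then
$$\|X_t-x^*\|=O\big(e^{-\min\{q,\,r/4\}\beta_t}\big).$$

*Proof.* Existence, (i) and (ii) follow from Lemmas 3.1 and 2.1. Part (iii) follows from (3.6), since $\|X\|^2\le CD/c$ and $\omega/\theta=(r-3q)/2$.

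For (iv), the case $\sigma=2$, $q=1$ is contained in (iii), so we exclude it. System (3.1) keeps its form under invertible linear changes of variables. We may thus assume $\nabla^2h(0)=\mathrm{Id}$. If $h$ is quadratic, then $\zeta=P$. Otherwise
$$\|\zeta-P\|\le C\|\zeta\|(\|\zeta\|+1/c)\le C(A\varepsilon+\sqrt\varepsilon)/c.$$

The condition $r>3q+\sigma$ allows us to choose $\omega_1>\sigma\theta/2$. Then
$$\delta(\gamma):=A^{-1/2}+A^{\sigma/2}\varepsilon$$
decays exponentially, and $\sqrt\varepsilon\le\delta$ for large $\gamma$. System (3.11) becomes
$$y'=p-y+O(\delta Y),\qquad p'=-A\Pi Hy+O(\sqrt A\,\delta Y).$$
Define
$$J_0=\langle Hy,y\rangle+\frac{\|p\|^2}A,\qquad J=J_0-\Big(1-\frac\theta2\Big)\frac{\langle p,y\rangle}A=(1+O(A^{-1/2}))J_0.$$
Differentiation gives, for large $\gamma$,
$$J'=-\Big(1+\frac\theta2\Big)J_0+O\big(A^{-1/2}J_0+\delta Y\sqrt{J_0}\big)\le-\Big(1+\frac\theta2\Big)J+C\delta\,(J+c^{-2}).$$
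Hence $\hat J=1+e^{\min\{2\nu,\,1+\theta/2\}\gamma}J$ satisfies $\hat J'\le C\delta\hat J$. Since $\delta$ is integrable, $\hat J$ is bounded. The claim follows from $X=y+O(1/c)$, $\nu=q\theta$ and $1+\theta/2=r\theta/2$. $\square$

**Remark 3.1.** Take $q=1$, as in [1]. Under (SC) the rate is $O(e^{-\beta_t})$ for every $h$ when $r>5$. For quadratic $h$ and $C^3$ data, $r>4$ suffices. For (3.2), taking $q$ close to $r/3$ in (i) gives $O(t^{-r/3+\epsilon})$ without (SC). Taking $q=r/4$ in (iv) gives $O(t^{-r/2})$ for every $r>4$.

### 3.3 Constant damping

Constant $\alpha$ and $\beta$, with $h=\frac12\|\cdot\|^2$, turn (3.1) into a heavy ball system. We use the same damping as [13]:
$$\ddot X+2\sqrt{m_f}\,\dot X+\nabla\Phi_{c(t)}(X)=0,\qquad c(t)=c_0e^{\varrho t},\qquad X_0\in K_{c_0}.\tag{3.13}$$

**Theorem 3.2.** Let $0<\varrho<\frac43\sqrt{m_f}$. Every solution of (3.13) is global, and
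$$|f(X_t)-f(x^*)|+\|X_t-x^*\|^2=O(e^{-\varrho t}).$$
If (SC) holds, $f,g_i\in C^3$ and $\varrho<\sqrt{m_f}$, then $\|X_t-x^*\|=O(e^{-\varrho t})$.

*Proof.* With $\gamma=2\sqrt{m_f}\,t$, we obtain (3.3) with $\theta=0$, $A=1/(4m_f)$ and $\nu=\varrho/(2\sqrt{m_f})<2/3$. The global existence argument of Lemma 3.1 applies unchanged. Since $A$ no longer diverges, we must keep the cross terms exactly.

For a curve $\hat x$ and $\ell\in(\frac12,1)$, put
$$\xi=X-\hat x,\qquad G=\frac{m_f}2c\|\xi\|^2,\qquad Q=\frac c{2A}\big(\|\xi'+\ell\xi\|^2-\ell(1-\ell)\|\xi\|^2\big).$$
Then
$$Q+G=\frac c{2A}\big(\|\xi'+\ell\xi\|^2+(\ell-\tfrac12)^2\|\xi\|^2\big)$$
is comparable to $c(\|\xi\|^2+\|\xi'\|^2)$. From $X''+X'=-A\nabla\Phi$ we get
$$\begin{aligned}Q'={}&-(2-2\ell-\nu)Q-\langle\nabla\Psi,\xi'+\ell\xi\rangle+8\ell(1-\ell)(2\ell-1)G\\&-\frac cA\langle\hat x''+\hat x',\xi'+\ell\xi\rangle.\end{aligned}\tag{3.14}$$
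The coefficient of $G$ is at most $4\ell-2$.

*First claim.* Take $\ell=2/3$, and let $\hat x'=\ell(\bar x_c-\hat x)$ with $\hat x(0)=0$. Since $\ell>\nu/2$, the vectors $\hat x,\hat x',\hat x''$ are $O(c^{-1/2})$. In $(\Psi+Q)'$, the terms containing $\nabla\Psi$ add up to $\ell\langle\nabla\Psi,\bar x_c-X\rangle$. As $4\ell-2=2-2\ell=\ell$, (2.3) and (3.14) give
$$(\Psi+Q)'\le-(\ell-\nu)(\Psi+Q)+C\big(1+\sqrt{Q+G}\big).$$
By (2.2), $\Psi\ge(1-\eta)G-C_\eta$ for every $\eta\in(0,1)$. For small $\eta$ this implies $\Psi+Q\ge\eta\Psi+\frac12(Q+G)-C$. Hence $\Psi+Q$ and $\Psi$ are bounded, and Lemma 2.1 applies.

*Second claim.* Take $\hat x=d/c$ and $\ell=\frac12+\frac\nu4$. With $\omega=1-\frac32\nu$, we have $4\ell-2=\nu$, $2-2\ell-\nu=\omega$ and $\ell-\nu=\omega/2$. Use $\mathcal N$ as in Lemma 3.2. Inequality (3.7) remains valid, and the last term of (3.14) is $O(\|\xi\|+\|\zeta\|)=\mathcal N$. Thus
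$$\mathcal E:=\Psi-\psi_*+Q=(D-G)+(Q+G)+\mathcal N$$
satisfies
$$\mathcal E'\le-\frac\omega2\langle\nabla\Psi,\xi\rangle-\omega Q+\mathcal N.$$
Since $D-G\ge\mathcal N$, we have $\mathcal E\ge(D+W)/C+\mathcal N$.

Strong convexity gives $\langle\nabla\Psi,\xi\rangle\ge D+G+\mathcal N$. Hence $\mathcal E'\le-\frac\omega2\mathcal E+\mathcal N$, and $D+W\to0$. Now (3.10) applies and gives $\mathcal E'\le-\omega\mathcal E+\mathcal N$, which proves (3.6).

The proof of Lemma 3.3 used the parameters only through (3.5), (3.6) and $A=O(c)$. So (3.11) holds, with $\zeta=P$. Because $AH\succeq\frac14\mathrm{Id}$, all eigenvalues of its linear part have real part $-\frac12<-\nu$. Therefore $(cy,cp)$ solves an exponentially stable linear system with constant coefficients and a perturbation of size $o(1)\|cy\|+O(1)$. It is bounded, so $X=O(1/c)$. $\square$

## 4 Discrete-time Algorithms

### 4.1 Implicit Euler Discretization

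Let $0<A_0<A_1<\cdots$ and $a_k=A_{k+1}-A_k$. The following is scheme (4.2) of [1], with the barrier parameter taken at the new time level.

**Algorithm 1.** Choose $x_0=z_0\in K_{A_0}$. For $k\ge0$, solve
$$A_{k+1}x_{k+1}=A_kx_k+a_kz_{k+1},\qquad\nabla h(z_{k+1})-\nabla h(z_k)=-a_k\nabla\Phi_{A_{k+1}}(x_{k+1}).$$

The step is well defined, since $z_{k+1}$ is the unique minimizer of $\Psi_{A_{k+1}}\big((A_kx_k+a_kz)/A_{k+1}\big)+V_h(z,z_k)$.

**Theorem 4.1.** Suppose $a_k\to\infty$. Then $|f(x_k)-f(x^*)|=O(1/A_k)$. Under (SC), $\|x_k-x^*\|=O(1/A_k)$. Otherwise $\|x_k-x^*\|=\Theta(A_k^{-1/2})$.

*Proof.* Write $\Psi_k=\Psi_{A_k}$, $V_k=V_h(0,z_k)$ and $\mathcal E_k=\Psi_k(x_k)+V_k$. Put
$$\check x=\frac{A_kx_k}{A_{k+1}},\qquad\eta_k=\frac{m_fa_k^2}{L_hA_{k+1}},\qquad\rho_k=\frac{a_k}{A_k}.$$
Then $\rho_k/\eta_k=\frac{L_h}{m_f}(1/a_k+1/A_k)\to0$. Convexity gives
$$A_{k+1}f(\check x)\le A_kf(x_k),\qquad u_i(A_{k+1},\check x)\ge u_i(A_k,x_k).\tag{4.1}$$
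The three-point identity and strong convexity yield
$$\begin{aligned}V_{k+1}-V_k&=\langle\nabla\Psi_{k+1}(x_{k+1}),\check x-x_{k+1}\rangle-V_h(z_{k+1},z_k)\\&\le\Psi_{k+1}(\check x)-\Psi_{k+1}(x_{k+1})-\frac{m_fa_k^2}{2A_{k+1}}\|z_{k+1}\|^2-\frac{a_k^2}{2L_h}\|\nabla\Phi_{A_{k+1}}(x_{k+1})\|^2.\end{aligned}$$
The last two subtracted terms are at least $\eta_kV_{k+1}$ and $\eta_k(\Psi_{k+1}(x_{k+1})-\min\Psi_{k+1})$ respectively. Therefore
$$(1+\eta_k)\mathcal E_{k+1}\le\mathcal E_k+\big[\Psi_{k+1}(\check x)-\Psi_k(x_k)\big]+\eta_k\min\Psi_{k+1}.\tag{4.2}$$
By (4.1), the bracket is at most $m\rho_k\le C\eta_k$. By Lemma 2.2, $\min\Psi_{k+1}\le C$. So $\mathcal E_{k+1}\le\max\{\mathcal E_k,C\}$, and Lemma 2.1 gives the first and last claims.

Assume (SC), and let $k$ be large. By (4.1), $D_{A_{k+1}}(\check x)\le D_{A_k}(x_k)$. Since $B$ is Lipschitz near $(0,0)$, the bracket is at most $C\frac{a_k}{A_{k+1}}(\|x_k\|+1/A_k)$. Lemma 2.3 gives $\min\Psi_{k+1}\le\psi_*+C/A_{k+1}$.

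Put $F_k=A_k\max\{\mathcal E_k-\psi_*,0\}$. By (2.4), $A_k\|x_k\|\le F_k+C$. Inequality (4.2) now gives
$$(1+\eta_k)F_{k+1}\le(1+C\rho_k)F_k+C\eta_k\le(1+\eta_k/2)F_k+C\eta_k.$$
Thus $F_k$ is bounded, and so is $A_k\|x_k\|$. $\square$

**Remark 4.1.** The hypothesis covers geometric sequences and $A_k=(k+1)^s$ with $s>1$.

### 4.2 An Explicit Method with an Additional Sequence

The analysis in [1, Theorem 4.2] uses one smoothness constant for all barrier functions. When $I_+\ne\emptyset$, however, $\|\nabla^2\Phi_c\|$ grows like $c$ at the minimizer of $\Phi_c$. We therefore use Nesterov's step for strongly convex functions [2], with a step size of order $1/c_k$.

**Algorithm 2.** Choose $c_0>0$, $y_0=z_0\in K_{c_0}$ and an integer $N\ge4$. Set
$$c_k=c_0\frac{(k+N)(k+N+1)}{N(N+1)},\qquad\tau_k=\frac5{k+N+2}.$$
For $k\ge0$, compute
$$x_{k+1}=\frac{y_k+\tau_kz_k}{1+\tau_k},\qquad y_{k+1}=x_{k+1}-\frac{\tau_k^2}{m_f}\nabla\Phi_{c_{k+1}}(x_{k+1}),\qquad z_{k+1}=y_k+\frac{y_{k+1}-y_k}{\tau_k}.$$

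**Theorem 4.2.** There is $N_0$, depending on the problem, $c_0$ and $y_0$, such that the following holds for $N\ge N_0$. Algorithm 2 is well defined, $x_k,y_k\in K_{c_k}$, and $|f(x_k)-f(x^*)|=O(1/k^2)$. Under (SC), $\|x_k-x^*\|=O(1/k^2)$. Otherwise $\|x_k-x^*\|=\Theta(1/k)$. The same rates hold for $y_k$.

*Proof.* Write $j=k+N$, $\tau=\tau_k$, $c=c_{k+1}$, $\hat c_k=\frac53c_k$ and $\vartheta=1-3/j$. Then
$$c=(1+2/j)c_k,\qquad(1-\tau)c=\vartheta c_k,\qquad\tau c=(1-\vartheta)\hat c_k,\qquad\tau^2c\le25c_0/N^2.$$
Define $\mathcal E_k(w)=\Psi_{c_k}(y_k)+\frac{m_f}2c_k\|z_k-w\|^2$ and $w_k=\bar x_{\hat c_k}$.

*Step 1: the step stays in the domain.* Suppose $y_k\in K_{c_k}$ and $\mathcal E_k(w_k)\le E$. In this step, constants depend on $E$ but not on $k$ or $N$. Lemmas 2.1 and 2.2 show that $y_k$ is bounded, $u_i(c_k,y_k)\ge1/C$ and $\|z_k-y_k\|\le Cc^{-1/2}$. Also $u_i(c,y_k)\ge u_i(c_k,y_k)-2/N$.

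Hence there is $\delta>0$ such that, for large $N$, all $u_i(c,\cdot)$ are bounded away from zero on the ball of radius $\delta/c$ about $y_k$. On this ball, $\|\nabla\Phi_c\|\le C$ and $\|\nabla^2\Phi_c\|\le Cc\le m_f/\tau^2$ for large $N$. We obtain successively
$$\|x_{k+1}-y_k\|\le\frac C{Nc},\qquad\|y_{k+1}-x_{k+1}\|\le\frac C{N^2c}.\tag{4.3}$$
So both points lie in the ball when $N\ge N_0(E)$.

*Step 2: one iteration.* Let $w\in K_{\hat c_k}$ and $\check y=(1-\tau)y_k+\tau w$. Convexity gives
$$u_i(c,\check y)\ge\vartheta u_i(c_k,y_k)+(1-\vartheta)u_i(\hat c_k,w)>0.\tag{4.4}$$
The descent inequality on the ball and strong convexity of $\Phi_c$ give
$$\Phi_c(y_{k+1})+\frac{m_f}{2\tau^2}\|\check y-y_{k+1}\|^2\le\Phi_c(\check y)+\frac{m_f(1-\tau^2)}{2\tau^2}\|\check y-x_{k+1}\|^2.$$
Here $\check y-y_{k+1}=\tau(w-z_{k+1})$ and $\check y-x_{k+1}=\tau\big(w-\frac{z_k+\tau y_k}{1+\tau}\big)$. The last term is therefore at most
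$$\frac{m_f}2(1-\tau)\big(\|z_k-w\|^2+\tau\|y_k-w\|^2\big).$$
Multiply by $c$ and use
$$f(\check y)\le(1-\tau)f(y_k)+\tau f(w)-\frac{m_f}2\tau(1-\tau)\|y_k-w\|^2.$$
This yields
$$\mathcal E_{k+1}(w)\le\Big(1-\frac3j\Big)\mathcal E_k(w)+\frac3j\Psi_{\hat c_k}(w)+\sum_{i\in I}\Delta_i,\tag{4.5}$$
where
$$\Delta_i=\vartheta\log v_i(c_k,y_k)+(1-\vartheta)\log v_i(\hat c_k,w)-\log v_i(c,\check y).$$
By (4.4) and concavity of the logarithm, $\Delta_i\le\kappa_i\log(c/c_k)\le2\kappa_i/j$. To change the comparison point, we use
$$\|z-w_{k+1}\|^2\le\Big(1+\frac1{4j}\Big)\|z-w_k\|^2+(1+4j)\|w_{k+1}-w_k\|^2.\tag{4.6}$$

*Step 3: boundedness.* Choose $C_1\ge0$ with $\Psi_c+C_1\ge0$, and put $F_k=\mathcal E_k(w_k)+C_1$. Lemma 2.2 gives $\Psi_{\hat c_k}(w_k)\le C$ and $c\|w_{k+1}-w_k\|^2\le C/j^2$. By (4.5) and (4.6),
$$F_{k+1}\le(1-2/j)F_k+2C_2/j,$$
where $C_2$ depends on neither $E$ nor $N$. Take $E=\max\{F_0,C_2\}$, which is independent of $N$, and let $N\ge N_0(E)$. By induction, every step is well defined and $F_k\le E$. Lemma 2.1 and (4.3) give all claims except the rate under (SC).

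*Step 4: strict complementarity.* For large $k$, use $w_k=d/\hat c_k$ instead. Then
$$\Psi_{\hat c_k}(w_k)\le\psi_*+C/c_k,\qquad c\|w_{k+1}-w_k\|^2\le C/(j^2c_k).$$
Put $F_k=\max\{\mathcal E_k(w_k)-\psi_*,0\}$. We have $\Delta_i\le0$ on $I_+$. The Lipschitz property of $B$ and (2.4) give
$$\begin{aligned}\sum_{I_-}\Delta_i&=B_c(\check y)-\vartheta B_{c_k}(y_k)-(1-\vartheta)B_{\hat c_k}(w_k)\\&\le\frac Cj\Big(\|y_k\|+\frac1{c_k}\Big)\le\frac{F_k}{4j}+\frac C{jc_k}.\end{aligned}$$
Also $\Psi_c(y_{k+1})\ge\psi_*-C/c$ by (2.4). Hence (4.5) and (4.6) give
$$F_{k+1}\le\Big(1-\frac5{2j}\Big)F_k+\frac C{jc_k},\qquad\text{so}\qquad c_{k+1}F_{k+1}\le\Big(1-\frac1{2j}\Big)c_kF_k+\frac Cj.$$
Thus $c_kF_k$ is bounded. By (2.4) and (4.3), $\|y_k\|$ and $\|x_k\|$ are $O(1/c_k)=O(1/k^2)$. $\square$

**Remark 4.2.** For linear constraints, Li et al. [16] reach the distance $\epsilon$ in $\tilde O(\epsilon^{-1/2})$ steps with a nested softplus penalty method, without (SC). Algorithm 2 has a single loop, allows nonlinear constraints and has no logarithmic factor. Methods with constrained subproblems can converge linearly in the number of oracle calls [17]. Our constants depend on the instance, and we make no claim about worst-case oracle complexity.

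## 5 Examples

**Example 5.1 (sharpness).** In $\mathbb R^2$, let $f(x)=\frac12\|x\|^2-2x_1$, $g_1(x)=x_1$ and $h=\frac12\|\cdot\|^2$. Then $x^*=0$, $\lambda^*=2$ and (SC) holds.

Lemma 3.2 gives $u_1\to\frac12$, so $c(t)X_{t,1}\to\frac12$. The exponent in Theorem 3.1(iv) therefore cannot exceed $q$. The proofs in Section 4 also give $D\to0$, along $x_k$ in Algorithm 1 and along $y_k$ in Algorithm 2. So the orders $1/A_k$ and $1/k^2$ are attained.

The second coordinate does not depend on the barrier. In the time scale of (3.2), it solves $\ddot x+\frac rt\dot x+x=0$. Every nonzero solution is $t^{(1-r)/2}$ times a solution of Bessel's equation, so $\limsup_{t\to\infty}t^{r/2}|x(t)|>0$. No choice of barrier parameter or slack can therefore give an exponent above $r/4$. In particular, the rate $O(e^{-\beta_t})$ fails for $r<4$.

For (3.13), the second coordinate is a linear combination of $e^{-t}$ and $te^{-t}$. Since $m_f=1$, no exponential rate above $\sqrt{m_f}$ is possible.

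**Example 5.2 (a degenerate problem).** The test problem of [1] minimizes $\frac12x_1^2+\frac32(x_2-1)^2$ subject to $x_2-x_1-1\le0$. At its solution $(0,1)$, the constraint is active with multiplier zero, so (SC) fails. For $q=1$ and $r>3$, every trajectory has the exact order $e^{-\beta_t/2}$. Choosing $q=2$ and $r>6$ improves the order to $e^{-\beta_t}$.

## 6 Conclusions

Strict complementarity decides whether a sufficiently damped barrier trajectory approaches the solution at the rate $1/c$ or $c^{-1/2}$, and the same alternative holds for both algorithms. When it holds and the data are $C^3$, a suitable barrier parameter recovers the convergence exponents of unconstrained quadratic problems.

Our continuous-time analysis does not cover the critical scaling $r=3$, where Example 5.1 excludes any exponent above $3/4$. In the range $3q<r\le3q+\sigma$, Theorem 3.1(iii) gives a strict improvement under (SC), but we have not determined the exact exponent.
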